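\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newenvironment{proof}{\par\noindent{\sc Proof.}}{\hfill$\boxtimes$\par\medskip}
\newenvironment{proof-of-claim}{\par\noindent{\sc Proof of Claim.}}{\hfill$\boxtimes$\par\medskip}

\title{The Price of Forgetting\\ for Budget-Constrained Coalitions with Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coalition that cannot remember who has already paid may need larger individual budgets to maintain a condition. This paper studies how the extra money trades against memory. Suppose that budgets $x$ suffice with perfect recall, that each nonzero budget $x(a)$ is raised to $y(a)>x(a)$, and that the sum $L$ of the ratios $x(a)/y(a)$ is not an integer. In games with discount factor $\gamma$ whose one-step costs are at most a sufficiently large constant times $1-\gamma$, the worst-case number of memory states needed to stay within $y$ is $\Theta((1-\gamma)^{-\lfloor L\rfloor})$ as $\gamma\to1$. In finite games with no bound on costs, giving up one memory state requires, in the worst case, the same raise as giving up all memory.
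\end{abstract}

\section{Introduction}\label{introduction section}

Logics of strategic ability~\cite{p02,ahk02} have been refined to account for limited resources~\cite{alnr11} and for limited memory~\cite{aw09}. Bozzone and Naumov~\cite{bn21} axiomatized the ability of a coalition to maintain a condition when each member has her own budget and future costs are discounted by a factor $\gamma$. They assume perfect recall. To show that this assumption matters, they describe a game in which two agents need $8/9$ each with perfect recall and $16/9$ each without memory. Thus, money can be a substitute for memory. In this paper we ask for the exchange rate: \emph{how much memory does a coalition still need after its budgets have been raised by a given amount?}

As an example, consider three partners who will receive three bills, one after another, each of present value $1$. A bill can be sent to any partner who is not exempt. After the first bill the partners may exempt one of themselves for good, and after the second bill they may exempt another. The state of the game shows the number of bills sent and the list of exemptions. With perfect recall, the partners always exempt the one who has just paid, so that each pays $1$. Without memory, the order of the exemptions is fixed in advance, and the last partner might get all three bills.

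Now suppose that the expenses arrive as many small bills, spread over the \emph{horizon} $H=1/(1-\gamma)$. One expects that each additional bit of memory will lower the factor $3$ a little. It does not. If three perfect recall budgets are multiplied by a constant $\rho$, then, for games with one-step costs at most $b/H$ and a large enough constant $b$, the worst-case requirements are as follows.

\begin{center}
\begin{tabular}{l|ccc}
budget factor & $\rho>3$ & $3/2<\rho<3$ & $1<\rho<3/2$\\ \hline
memory states & $1$ & $\Theta(H)$ & $\Theta(H^2)$
\end{tabular}
\end{center}

In other words, factor $2.99$ already takes a whole counter, and one counter is enough for factor $1.51$. The obvious way to use one counter is to follow one partner and to pool the expenses of the other two. This guarantees factor $2$. To approach $3/2$, our strategy passes the counter from one partner to another during the play.

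Our main result, Theorem~\ref{trade-off theorem}, covers any number of agents and unequal raises. When the nonzero budgets $x(a)$ are raised to $y(a)>x(a)$, the order of the required memory depends only on the \emph{load} $L=\sum_a x(a)/y(a)$. Under the same bound on costs, it is $\Theta(H^{\lfloor L\rfloor})$ whenever $L$ is not an integer. Our second result, Theorem~\ref{one state theorem}, concerns finite games with arbitrary costs. It shows that an $(n+1)$-state strategy with budgets $x$ can always be replaced by an $n$-state strategy with budgets $y$ exactly when $L\le 1$. In that case, no memory is needed at all.

Sufficient conditions are known at the two ends of this trade-off. Optimizing a weighted sum of $k$ costs approximates all of them within factor $k$, see~\cite{brtv19}, and a single discounted cost can be optimized without memory~\cite{s53}. At the other end, McMahan and Zhu~\cite{mz24} come arbitrarily close to the budgets in Markov decision processes with bounded costs by storing a rounded running total for every constraint. Memory requirements have also been studied for multi-dimensional energy games~\cite{crr14} and for a strategic logic with mean-payoff constraints~\cite{n26}. Trade-offs between memory and cost have been studied for games with counters~\cite{fhks15} and for parity games with costs~\cite{wz17}. We are not aware of earlier work that determines the memory needed between the two ends. Our proofs borrow ideas from streaming algorithms~\cite{mg82,abj22,w24}, which we point out where they are used.

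\section{Outline}

Section~\ref{game section} recalls the games, and Section~\ref{semantics section} adds a memory bound to the coalition modality. Section~\ref{memoryless section} treats strategies without memory. Sections~\ref{upper section} and~\ref{lower section} prove the upper and the lower bound, which Section~\ref{trade-off section} combines. Section~\ref{one state section} compares two finite memory sizes. Section~\ref{conclusion section} lists what remains open.

\section{Game Definition}\label{game section}

Let $\mathcal A$ be a finite set of agents, $\gamma\in(0,1)$ a discount factor, and $H=1/(1-\gamma)$. Subsets of $\mathcal A$ are called coalitions. We use the games of~\cite{bn21}.

\begin{definition}\label{game}
A game $(W,t,\Delta,\varepsilon,M,\pi)$ consists of a set $W$ of states, a terminal state $t\notin W$, a set $\Delta$ of actions with a distinguished element $\varepsilon$, a set $\pi(p)\subseteq W$ for each propositional variable $p$, and a mechanism
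$$M\subseteq W\times\Delta^{\mathcal A}\times[0,\infty)^{\mathcal A}\times(W\cup\{t\}),$$
whose elements are called {\bf transitions}. It is required that
\begin{enumerate}
\item $u(a)=0$ whenever $(w,\delta,u,w')\in M$ and $\delta(a)=\varepsilon$,
\item every pair $(w,\delta)\in W\times\Delta^{\mathcal A}$ extends to at least one transition $(w,\delta,u,w')$.
\end{enumerate}
\end{definition}

In a transition $(w,\delta,u,w')$, agent $a$ takes action $\delta(a)$ and pays $u(a)$. The same actions may have several outcomes.

\begin{definition}\label{bounded}
A game is {\bf finite} if $W$, $\Delta$, and $M$ are finite. For a real $b>0$, a game is {\bf $b$-bounded} if $u(a)\le b(1-\gamma)$ for each transition $(w,\delta,u,w')$ and each agent $a$.
\end{definition}

The factor $1-\gamma$ is the usual normalization of discounted sums. One could equally well take costs in $[0,b]$ and multiply all budgets by $H$. A $b$-bounded game need not be finite.

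\begin{definition}
A {\bf play} from state $w_0$ is a sequence $w_0,\delta_0,u_0,w_1,\dots,u_{\ell-1},w_\ell$, where $\ell\ge0$, in which each $(w_i,\delta_i,u_i,w_{i+1})$ is a transition. Its {\bf cost} is the function $\sum_{i<\ell}\gamma^iu_i$.
\end{definition}

\section{Syntax and Semantics}\label{semantics section}

A \emph{strategy} $s$ of a coalition $C$ assigns an action $s(a,\lambda)$ to each member $a$ and each play $\lambda$. A play \emph{satisfies} $s$ if, at every step, each member of $C$ takes the action that $s$ assigns to the part of the play before that step. We measure memory in the standard way, by the size of an automaton shared by the coalition.

\begin{definition}\label{machine}
An {\bf $m$-state machine} of coalition $C$ is a tuple $(Q,q_0,\alpha,\tau)$, where $|Q|\le m$, $q_0\in Q$, $\alpha:W\times Q\to\Delta^C$, and $\tau:Q\times M\to Q$.
\end{definition}

The machine starts in memory state $q_0$ and applies $\tau$ after each transition. The \emph{configuration} of a play is the pair $(w,q)$ of its last state and the resulting memory state. The strategy of the machine tells agent $a$ to take action $\alpha(w,q)(a)$. Thus, one-state machines are the memoryless strategies.

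We write $x\le_C y$ when $x(a)\le y(a)$ for all $a\in C$, and we use $=_C$ in the same way.

\begin{definition}\label{sat}
Let $x:C\to[0,\infty)$ and $w\in W$. Then $w\Vdash[C]^\infty_xp$ if coalition $C$ has a strategy such that every play from $w$ that satisfies it
\begin{enumerate}
\item has cost $\le_C x$ and
\item ends in $\pi(p)\cup\{t\}$.
\end{enumerate}
If, in addition, this can be the strategy of an $m$-state machine, then $w\Vdash[C]^m_xp$.
\end{definition}

Formula $[C]^\infty_xp$ is the formula $[C]_xp$ of~\cite{bn21}. We study implications $[C]^m_xp\to[C]^n_yp$. Such an implication is \emph{valid} in a game if it is true in each state $w\in W$. If $x\not\le_C y$, then it fails in a game where the only way to maintain $p$ is to pay $x$ at once and terminate.

For the rest of the paper, we fix a coalition $C$ and budgets $x\le_C y$, where $x$ is not identically zero.

\begin{definition}
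The set of {\bf payers} is $K=\{a\in C\mid x(a)>0\}$, and $k=|K|$. The {\bf load} is
$$L=\sum_{a\in K}\frac{x(a)}{y(a)}.$$
\end{definition}

Note that $0<L\le k$. By a \emph{vector} we mean a function $z:K\to[0,\infty)$. Vectors are compared coordinatewise, and $z(S)=\sum_{a\in S}z(a)$ for $S\subseteq K$. A number used as a vector stands for the constant vector, and $e_a$ is the unit vector of payer $a$. A vector used as a budget is extended by zero to $C\setminus K$. A cost function used as a vector is restricted to $K$.

\section{Memoryless Strategies}\label{memoryless section}

Dividing all costs and budgets of one agent by the same positive number does not affect Definition~\ref{sat}. In the proofs of this section and the next, we divide those of each payer $a$ by $y(a)$. In these units,
\begin{equation}\label{units}
y=_K1,\qquad x\le_K 1,\qquad x(K)=L.
\end{equation}
For $w\in W$, let $Z(w)$ be the set of vectors $z$ such that $w\Vdash[C]^\infty_zp$. Let $Z(t)$ be the set of all vectors.

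\begin{lemma}\label{step lemma}
If $w\in W$ and $z\in Z(w)$, then $w\in\pi(p)$ and there is a profile $\sigma_{w,z}\in\Delta^C$ with the following property. For each transition $(w,\delta,u,w')$ such that $\delta=_C\sigma_{w,z}$, function $u$ vanishes on $C\setminus K$, $u\le z$, and $(z-u)/\gamma\in Z(w')$.
\end{lemma}
\begin{proof}
Let strategy $s$ witness $w\Vdash[C]^\infty_zp$. The play that consists of $w$ alone satisfies $s$, so $w\in\pi(p)$. Let $\sigma_{w,z}$ be the profile that $s$ assigns to this play. For any transition as in the lemma, the play $w,\delta,u,w'$ satisfies $s$. Hence, $u\le_C z$, which also completes the case $w'=t$.

If $w'\ne t$, let strategy $s'$ answer each play from $w'$ as $s$ answers the same play preceded by $w,\delta,u$. If a play from $w'$ satisfies $s'$ and has cost $c$, then the longer play satisfies $s$ and has cost $u+\gamma c$. Thus, it ends in $\pi(p)\cup\{t\}$, and $c\le_C(z-u)/\gamma$.
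\end{proof}

The next lemma is the known weighted sum argument mentioned in the introduction, adapted to our games.

\begin{lemma}\label{memoryless lemma}
If $L\le1$, then $[C]^\infty_xp\to[C]^1_yp$ is valid in each finite game.
\end{lemma}
\begin{proof}
Let $V(w)=\inf\{z(K)\mid z\in Z(w)\}$. For each $w\in W$ with $V(w)<\infty$, take vectors $z_1,z_2,\ldots\in Z(w)$ such that $z_i(K)\to V(w)$. Since $\Delta^C$ is finite, we may assume that all profiles $\sigma_{w,z_i}$ are equal. Let the coalition use this profile in state $w$.

By Lemma~\ref{step lemma}, each resulting transition is free for $C\setminus K$ and satisfies $u(K)+\gamma V(w')\le z_i(K)$ for all $i$. Hence, $u(K)+\gamma V(w')\le V(w)$. Suppose that $x\in Z(w_0)$. Then $V$ stays finite along each play from $w_0$ that satisfies this strategy, so the play ends in $\pi(p)\cup\{t\}$. By telescoping, it costs all payers together at most $V(w_0)\le L\le1$.
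\end{proof}

\section{Upper Bound}\label{upper section}

In this section we fix an integer $j$ such that $L\le j\le k$ and construct a machine with $j-1$ counters.

Think of two vectors. Vector $z$ is a budget that would suffice from now on with perfect recall, and vector $v$ is the money that the machine believes to be left. The machine may always underestimate the money. It will use this freedom to make all but $j-1$ coordinates of $v$ equal. This is the idea of the Misra--Gries algorithm for frequent items~\cite{mg82}. Here, however, the estimate of a payer must never drop below what she may still have to pay. The set $E$ in the next definition allows us to set such payers aside.

\begin{definition}\label{cover}
Vector $v$ {\bf covers} vector $z$ if $z\le v$ and there is a set $E\subseteq K$, called a {\bf witness}, such that $|E|<j$ and
$$z(K\setminus E)\le v(S)\quad\mbox{for each $S\subseteq K\setminus E$ of size $j-|E|$.}$$
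A vector is {\bf simple} if it is constant outside some set of $j-1$ payers.
\end{definition}

By~(\ref{units}) and because $L\le j$, the constant vector $1$ covers $x$ with the empty witness.

\begin{lemma}\label{payment lemma}
If $v$ covers $z$ and $0\le u\le z$, then $(v-u)/\gamma$ covers $(z-u)/\gamma$.
\end{lemma}
\begin{proof}
The same witness $E$ works, because $u(S)\le u(K\setminus E)$ for each $S\subseteq K\setminus E$.
\end{proof}

\begin{lemma}\label{simple lemma}
If $v$ covers $z$, then some simple vector $v'\le v$ covers $z$.
\end{lemma}
\begin{proof}
Let $E$ be a witness of the largest size. Let $S$ consist of $j-|E|$ payers outside $E$ with the smallest values of $v$, and let $a^*$ have the largest value of $v$ within $S$.

\begin{claim}\label{small claim}
$z(a)\le v(a^*)$ for each payer $a\notin E\cup S$.
\end{claim}
\begin{proof-of-claim}
Suppose that $z(a)>v(a^*)$. Since $E$ is a witness,
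$$0\le z(K\setminus(E\cup\{a\}))\le v(S)-z(a)<v(S\setminus\{a^*\}).$$
Hence, $S\setminus\{a^*\}$ is nonempty, which means that $|E|+1<j$. Moreover, $S\setminus\{a^*\}$ consists of $j-|E|-1$ payers outside $E\cup\{a\}$ with the smallest values of $v$. Thus, $E\cup\{a\}$ is a witness, contrary to the choice of $E$.
\end{proof-of-claim}

Let $v'$ be equal to $v$ on $E\cup S$ and to $v(a^*)$ elsewhere. Then $v'\le v$ by the choice of $S$, and $z\le v'$ by Claim~\ref{small claim}. The payers in $S$ still have the smallest values outside $E$, and $v'(S)=v(S)$. Hence, $v'$ covers $z$ with witness $E$. Finally, $v'$ is constant outside the set $(E\cup S)\setminus\{a^*\}$, which has $j-1$ elements.
\end{proof}

A simple vector is described by $j-1$ names and $j$ numbers. The last number need not be stored, because the machine can assume the least value that makes sense in the current state. The same device saves one dimension in the construction of approximate Pareto sets~\cite{py00}.

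\begin{theorem}\label{upper theorem}
Let $j$ be an integer with $L\le j\le k$, let $b,\eta>0$, and let $\beta=b/\min_{a\in K}y(a)$. Then $[C]^\infty_xp\to[C]^m_{(1+\eta)y}\,p$ is valid in each $b$-bounded game, where
$$m=\binom{k}{j-1}\left(\left\lceil\frac{\beta H}{\eta}\right\rceil+1\right)^{j-1}.$$
\end{theorem}
\begin{proof}
In the units of~(\ref{units}), each transition costs each payer at most $\beta(1-\gamma)$. Let $d=\beta/\lceil\beta H/\eta\rceil$ and $\Gamma=\{0,d,2d,\dots,\beta\}$. Note that $dH\le\eta$. For a vector $v$, let $\hat v(a)$ be the least element of $\Gamma$ that is at least $\min\{v(a),\beta\}$. Then $\hat v\le v+d$, and for each payer $a$ either $\hat v(a)=\beta$ or $\hat v(a)\ge v(a)$.

Let $Q$ be the set of pairs $(S,g)$, where $S\subseteq K$, $|S|=j-1$, and $g:S\to\Gamma$. Thus, $|Q|=m$. A vector \emph{fits} $(S,g)$ if it equals $g$ on $S$ and is constant outside $S$. If $v$ is simple, then $\hat v$ fits some element of $Q$. Any two vectors that fit the same element are comparable.

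Call a pair $(w,q)\in(W\cup\{t\})\times Q$ \emph{viable} if there are $z\in Z(w)$ and a vector $v$ covering $z$ such that $\hat v$ fits $q$. The possible vectors $\hat v$ form a finite chain. For each viable pair, fix $z$ and $v$ for which $\hat v$ is least, and let $V(w,q)=\hat v$.

Consider a viable pair $(w,q)$ with $w\in W$, together with its vectors $z$ and $v$. Define $\alpha(w,q)=\sigma_{w,z}$. Let $(w,\delta,u,w')$ be any transition such that $\delta=_C\alpha(w,q)$. By Lemma~\ref{step lemma}, $u\le z$ and $(z-u)/\gamma\in Z(w')$. By Lemmas~\ref{payment lemma} and~\ref{simple lemma}, the vector $(z-u)/\gamma$ is covered by a simple vector
\begin{equation}\label{v prime}
v'\le(v-u)/\gamma.
\end{equation}
Choose $q'\in Q$ such that $\hat v'$ fits $q'$, and define $\tau(q,(w,\delta,u,w'))=q'$. Then $(w',q')$ is viable and $V(w',q')\le\hat v'$. All remaining values of $\alpha$ and $\tau$ are arbitrary.

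\begin{claim}\label{invariant claim}
$u+\gamma V(w',q')\le V(w,q)+\gamma d$.
\end{claim}
\begin{proof-of-claim}
Consider a payer $a$. If $\hat v(a)=\beta$, then
$$u(a)+\gamma\hat v'(a)\le\beta(1-\gamma)+\gamma\beta=\hat v(a).$$
Otherwise, $v(a)\le\hat v(a)$. Hence, by~(\ref{v prime}),
$$u(a)+\gamma\hat v'(a)\le u(a)+\gamma v'(a)+\gamma d\le v(a)+\gamma d\le\hat v(a)+\gamma d.$$
In both cases the claim follows from $V(w',q')\le\hat v'$ and $V(w,q)=\hat v$.
\end{proof-of-claim}

Suppose that $w_0\Vdash[C]^\infty_xp$. Since $x\in Z(w_0)$ is covered by the simple vector $1$, there is $q_0\in Q$ such that $(w_0,q_0)$ is viable and $V(w_0,q_0)\le1+d$. Consider any play from $w_0$ that satisfies the strategy of the machine $(Q,q_0,\alpha,\tau)$. By induction, all configurations along it are viable. Thus, by Lemma~\ref{step lemma}, the play ends in $\pi(p)\cup\{t\}$ and is free for $C\setminus K$. Multiplying Claim~\ref{invariant claim} at step $i$ by $\gamma^i$ and summing, we get
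$$\sum_{i<\ell}\gamma^iu_i\le V(w_0,q_0)+\gamma dH\le1+d(1+\gamma H)=1+dH\le1+\eta.$$
In the original units, the cost is at most $(1+\eta)y$.
\end{proof}

\section{Lower Bound}\label{lower section}

We now return to the original units and extend the example from the introduction to many small bills. Given an integer $N\ge1$, define the \emph{quota} of each payer $a$ and the number of \emph{rounds} by
$$N_a=\left\lfloor\frac{Nx(a)}{y(a)}\right\rfloor,\qquad T=\sum_{a\in K}N_a.$$
Then $NL-k<T\le NL$. We only consider values of $N$ for which $T\ge1$.

We first isolate the combinatorial part of the argument. In the next definition, $D$ is the set of exempt payers, and $f(a)$ is the number of bills that payer $a$ might have paid, for all the coalition knows.

\begin{definition}\label{table}
An {\bf $N$-table} is a sequence $F_0,\dots,F_{T-1}$ of sets of pairs $(D,f)$, where $D\subsetneq K$ and $f\in\{0,\dots,N\}^K$, such that
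\begin{enumerate}
\item $F_0$ is nonempty,
\item if $i<T-1$, $(D,f)\in F_i$, and $a\in K\setminus D$, then there is $(D',f')\in F_{i+1}$ with $D'\supseteq D$ and $f'\ge f+e_a$.
\end{enumerate}
The {\bf width} of the table is $\max_i|F_i|$.
\end{definition}

Labeling memory states by extreme counts comes from lower bounds for deterministic approximate counting~\cite{abj22,w24}. Using a potential function on such labels, Wang~\cite{w24} shows that estimating the frequencies of $k$ letters in a word of length $T$ within $T/(3(k-1))$ takes $\Omega(T/k)^{k-1}$ states. He deduces that the Misra--Gries algorithm is optimal up to a constant factor in the number of bits. For $k=2$, the next lemma is a variant of his bound for two letters. In general, we need the exact point at which each intermediate exponent takes over, while the set of available letters shrinks. We find it by following a greedy path with a random offset.

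\begin{lemma}\label{table lemma}
For each integer $j$ with $1\le j<L$, there is $\kappa>0$ such that, for all sufficiently large $N$, each $N$-table has width at least $\kappa N^j$.
\end{lemma}
\begin{proof}
Choose $\theta>0$ such that $j(1+\theta)<L$, and let $B=\lceil\theta N\rceil$. Consider an $N$-table of width $\omega$ and any \emph{offset} $r\in\{0,\dots,B-1\}^K$.

We select a pair $(D_i,f_i)\in F_i$ for each round $i<T$, starting with an arbitrary element of $F_0$. The \emph{level} $l_i$ of round $i$ is the minimum of $f_i(a)+r(a)$ over $a\in K\setminus D_i$. Let $A_i\ne\varnothing$ be the set of payers in $K\setminus D_i$ who attain this minimum. If $i<T-1$, pick $a_i\in A_i$ and use Definition~\ref{table} to select the next pair so that $D_{i+1}\supseteq D_i$ and $f_{i+1}\ge f_i+e_{a_i}$.

\begin{claim}\label{rounds claim}
At most $j(N+B)$ rounds $i$ satisfy $|A_i|\le j$.
\end{claim}
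\begin{proof-of-claim}
Any payer $a\in A_{i+1}$ lies outside $D_i$. Hence,
$$l_i\le f_i(a)+r(a)\le f_{i+1}(a)+r(a)=l_{i+1}.$$
Thus, the level never decreases. If $l_{i+1}=l_i$, then both inequalities are equalities, so $a\in A_i$ and $a\ne a_i$. Therefore, the rounds of any one level are consecutive, and the nonempty sets $A_i$ strictly shrink along them. At most $j$ of these rounds satisfy $|A_i|\le j$. All levels belong to $\{0,\dots,N+B-1\}$, which proves the claim.
\end{proof-of-claim}

Call round $i$ \emph{crowded} if, for some $(D,f)\in F_i$, the vector $f+r$ is constant on some set of $j+1$ payers. Each round with $|A_i|>j$ is crowded. By Claim~\ref{rounds claim}, every offset has at least $T-j(N+B)$ crowded rounds.

Now choose $r$ uniformly at random. For a fixed vector $f$ and a fixed set of $j+1$ payers, $f+r$ is constant on this set with probability at most $B^{-j}$, because one coordinate of $r$ then determines the other $j$. The table does not depend on $r$. Hence, by taking the expected number of crowded rounds,
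$$T-j(N+B)\le T\,\omega\binom{k}{j+1}B^{-j}.$$
Since $j<L\le k$, the binomial coefficient is positive. Thus,
$$\omega\ge\binom{k}{j+1}^{-1}\left(1-\frac{j(N+B)}{T}\right)\theta^jN^j.$$
As $N\to\infty$, the middle factor tends to $1-j(1+\theta)/L>0$.
\end{proof}

The games of this section and of Section~\ref{one state section} follow the same conventions. There is a \emph{failure} state, the only state in which $p$ is false, and all actions lead from it to $t$. Every other state has a nonempty finite list of \emph{options}. Set $\Delta$ consists of all options and a separate action $\varepsilon$. If all members of $C$ name the same option from the current list, then the game proceeds as described, whatever the other agents do. Otherwise, it moves to the failure state. When we say that the mechanism picks something, $M$ contains a transition for each possible pick.

The only nonzero costs are \emph{coins}. They are charged in states that determine the number $i$ of transitions made since the initial state. A coin costs payer $a$ the amount $y(a)/(N\gamma^i)$, so it adds $y(a)/N$ to her cost of the play. Hence, $N_a$ coins fit into budget $x(a)$, and at most $N$ coins fit into budget $y(a)$. These conventions ensure both conditions of Definition~\ref{game}.

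Suppose that a machine witnesses $[C]^n_yp$ in the initial state of such a game. A configuration $c$ is \emph{reachable} if it is the configuration of a play from the initial state that satisfies the strategy of the machine. Let $f_c(a)$ be the largest number of coins paid by $a$ in such a play. For different payers, the maximum may be attained on different plays. The failure state is never reached, so the machine names an option in every reachable nonterminal configuration.

\begin{lemma}\label{label lemma}
If $c$ is reachable, then $f_c\le N$. If, in addition, a transition that agrees with the actions of the machine leads from $c$ to $c'$, then $c'$ is reachable and $f_{c'}\ge f_c$. If this transition charges payer $a$, then $f_{c'}\ge f_c+e_a$.
\end{lemma}
\begin{proof}
The first statement holds because the machine stays within budget $y$. By Definition~\ref{machine}, the same transition can be appended to each play that reaches $c$, and the resulting configuration is always $c'$. This implies the other statements.
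\end{proof}

\begin{definition}\label{exemption game}
Besides the failure state, the {\bf exemption game} has a state $(i,D)$ for each $0\le i\le T$ and each $D\subseteq K$ with $\sum_{a\in D}N_a\le i$. The initial state is $(0,\varnothing)$.
\begin{enumerate}
\item If $i<T$, the options are the sets $D'$ such that $D\subseteq D'\subseteq K$ and $\sum_{a\in D'}N_a\le i$. The mechanism picks a payer outside $D'$, charges her a coin, and moves to $(i+1,D')$.
\item If $i=T$, the only option leads to $t$.
\end{enumerate}
\end{definition}

In item 1, set $D$ itself is an option. Set $K$ is not, because $i<T$.

\begin{theorem}\label{lower theorem}
Let $j$ be an integer with $1\le j<L$, and let $b\ge8L\max_{a\in K}y(a)$. There is $\kappa'>0$ such that, for each $\gamma$ sufficiently close to $1$, some state of a finite $b$-bounded game satisfies $[C]^\infty_xp$ and does not satisfy $[C]^n_yp$ for any $n<\kappa'H^j$.
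\end{theorem}
\begin{proof}
Assume that $H\ge\max\{2,L\}$. Consider the initial state of the exemption game with $N=\lfloor H/L\rfloor\ge H/(2L)$. For each $i<T\le H$, we have $\gamma^i\ge(1-1/H)^H\ge1/4$. Hence, a coin costs payer $a$ at most $8Ly(a)/H\le b(1-\gamma)$. Thus, the game is $b$-bounded.

With perfect recall, the coalition can always name the set of payers who have paid their quotas. This set contains the previous one, and its quotas add up to at most the number of coins paid so far. Hence, it is an option. No payer exceeds her quota, so $[C]^\infty_xp$ holds.

Suppose that an $n$-state machine witnesses $[C]^n_yp$. For $i<T$, let $F_i$ consist of the pairs $(D_c,f_c)$, where $c$ is a reachable configuration whose state has the form $(i,D)$ and $D_c$ is the option named in $c$. By Definition~\ref{exemption game} and Lemma~\ref{label lemma}, this is an $N$-table. Its width is at most $2^kn$. Therefore, for large $H$, Lemma~\ref{table lemma} gives $2^kn\ge\kappa(H/(2L))^j$.
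\end{proof}

The round number is a part of the state of the exemption game. Thus, the bound also holds for machines that are given a clock for free.

\section{The Trade-Off}\label{trade-off section}

\begin{definition}
Let $\mu_{b,\gamma}(x,y)$ be the least $m\in\{1,2,\dots,\infty\}$ such that, for discount factor $\gamma$, implication $[C]^\infty_xp\to[C]^m_yp$ is valid in all $b$-bounded games.
\end{definition}

In the next theorem, $x$, $y$, $b$, and $\eta$ are fixed and $\gamma\to1$. The hidden constants may depend on the fixed quantities.

\begin{theorem}\label{trade-off theorem}
Let $x\le_C y$, where $x$ is not identically zero, and let $b\ge8L\max_{a\in K}y(a)$.
\begin{enumerate}
\item If $L$ is not an integer and $x(a)<y(a)$ for each payer $a$, then
$$\mu_{b,\gamma}(x,y)=\Theta\big(H^{\lfloor L\rfloor}\big).$$
\item Without these two assumptions, for each sufficiently small $\eta>0$,
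$$\mu_{b,\gamma}(x,(1+\eta)y)=\Theta\big(H^{\lceil L\rceil-1}\big).$$
\end{enumerate}
\end{theorem}
\begin{proof}
For item 1, choose $\eta>0$ so small that $y'=y/(1+\eta)$ satisfies $x\le_C y'$ and that the corresponding load $(1+\eta)L$ is at most $\lceil L\rceil$. Since $\lceil L\rceil\le k$, Theorem~\ref{upper theorem} applies to $x$ and $y'$ with $j=\lceil L\rceil$. It gives the upper bound. The lower bound is trivial if $L<1$. Otherwise, it is Theorem~\ref{lower theorem} with $j=\lfloor L\rfloor$.

For item 2, replace $y$ with $(1+\eta)y$. This strictly raises the budget of each payer and does not change the product $L\max_{a\in K}y(a)$. For small $\eta$, the new load $L/(1+\eta)$ lies strictly between $\lceil L\rceil-1$ and $\lceil L\rceil$. Hence, item 1 applies.
\end{proof}

For a proportional raise $y=\rho x$, the load is $k/\rho$. Thus, if $b\ge8k\max_a x(a)$ and $2\le j\le k$, then $\Theta(H^{j-1})$ states are necessary and sufficient throughout the interval
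$$\frac kj<\rho<\frac k{j-1}.$$
For $k=3$, these are the last two columns of the table in Section~\ref{introduction section}. The first column is Theorem~\ref{upper theorem} with $j=1$.

\section{Losing One Memory State}\label{one state section}

So far, the original strategy could use any amount of memory. One might hope that a strategy with a thousand states can do without one of them at a small extra cost. We show that, when costs are not bounded, this is false in the worst case.

The idea is to write the record of payments into the state of the game, so that the coalition does not have to keep it. From time to time, the mechanism hides the record among at most $n$ others and asks the coalition to point to the right one. The mechanism then accepts whatever answer is given.

Fix integers $n,N\ge1$, and keep the notation and the conventions of Section~\ref{lower section}. A \emph{ledger} is an integer vector $g$ such that $0\le g(a)\le N_a$ for each payer $a$. Its \emph{type} is the pair $(g(K),D)$, where $D=\{a\in K\mid g(a)=N_a\}$. A \emph{lineup} is a nonempty set of at most $n+1$ ledgers of the same type. Let $R=(N+1)^k+1$.

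\begin{definition}\label{audit game}
Besides the failure state, the {\bf audit game} has a state $(g,h)$ for each ledger $g$ and $0\le h\le R$, and a state $(P,h)$ for each lineup $P$ and $0\le h<R$. The initial state is $(0,0)$.
\begin{enumerate}
\item In state $(g,h)$ with $h<R$, there is one option. The mechanism picks a lineup $P\ni g$ and moves to $(P,h)$.
\item In state $(P,h)$, the options are the ledgers in $P$. Option $g'$ leads to $(g',h+1)$.
\item In state $(g,R)$, there is one option. If $g(K)=T$, it leads to $t$. Otherwise, the mechanism picks a payer $a$ with $g(a)<N_a$, charges her a coin, and moves to $(g+e_a,0)$.
\end{enumerate}
\end{definition}

State $(g,R)$ can only be reached after exactly $(2R+1)g(K)+2R$ transitions, so the cost of a coin is well defined.

\begin{lemma}\label{honest lemma}
The initial state of the audit game satisfies $[C]^{n+1}_xp$.
\end{lemma}
\begin{proof}
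Fix an order on each lineup. On a transition from $(g,h)$ to $(P,h)$, the machine stores the position of $g$ in $P$. It then names $g$. As a result, the ledger always shows the numbers of coins actually paid, and these never exceed the quotas.
\end{proof}

\begin{lemma}\label{audit lemma}
If the initial state of the audit game satisfies $[C]^n_yp$, then there is an $N$-table of width at most $2^kn$.
\end{lemma}
\begin{proof}
Fix a machine that witnesses $[C]^n_yp$. For each type $(i,D)$ with $i<T$ and each $h\le R$, let $X^{i,D}_h$ be the set of all $f\in\{0,\dots,N\}^K$ such that $f\le f_c$ for some reachable configuration $c$ whose state is $(g,h)$ with $g$ of type $(i,D)$.

Items 1 and 2 of Definition~\ref{audit game} preserve the type. Hence, by Lemma~\ref{label lemma},
$$X^{i,D}_0\subseteq X^{i,D}_1\subseteq\dots\subseteq X^{i,D}_R.$$
Each of these sets has fewer than $R$ elements. Thus, $X^{i,D}_h=X^{i,D}_{h+1}$ for some $h<R$. Fix such an $h$ for each type, and denote this set by $X^{i,D}$.

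\begin{claim}\label{maximal claim}
Set $X^{i,D}$ has at most $n$ maximal elements.
\end{claim}
\begin{proof-of-claim}
Suppose that it has $n+1$ distinct maximal elements. They are of the form $f_{c_0},\dots,f_{c_n}$ for reachable configurations with states $(g_0,h),\dots,(g_n,h)$, where all ledgers have type $(i,D)$. Then $P=\{g_0,\dots,g_n\}$ is a lineup, and the mechanism can move from each of these configurations to state $(P,h)$.

The machine has at most $n$ states. Hence, two of these moves, say from $c_0$ and from $c_1$, result in the same configuration. One more transition leads from it to a configuration $c$ with a state $(g',h+1)$, where $g'\in P$. By Lemma~\ref{label lemma}, $f_c\ge f_{c_0}$ and $f_c\ge f_{c_1}$. At the same time, $f_c\in X^{i,D}_{h+1}=X^{i,D}$. By maximality, $f_{c_0}=f_c=f_{c_1}$, which is a contradiction.
\end{proof-of-claim}

For $i<T$, let $F_i$ consist of the pairs $(D,f)$ such that $(i,D)$ is a type and $f$ is a maximal element of $X^{i,D}$. Here $D\ne K$ because $i<T$. By Claim~\ref{maximal claim}, $|F_i|\le2^kn$. Set $F_0$ is nonempty because the initial configuration is reachable.

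It remains to check item 2 of Definition~\ref{table}. Let $i<T-1$, $(D,f)\in F_i$, and $a\in K\setminus D$. Since $f\in X^{i,D}_R$, we have $f\le f_c$ for a reachable configuration $c$ whose state is $(g,R)$ with $g$ of type $(i,D)$. The mechanism can charge $a$ and move to $(g+e_a,0)$. Ledger $g+e_a$ has a type $(i+1,D')$ with $D'\supseteq D$. By Lemma~\ref{label lemma},
$$f+e_a\in X^{i+1,D'}_0\subseteq X^{i+1,D'}.$$
Therefore, $f+e_a\le f'$ for some maximal element $f'$ of $X^{i+1,D'}$, and $(D',f')\in F_{i+1}$.
\end{proof}

\begin{theorem}\label{one state theorem}
Let $\gamma\in(0,1)$, let $m,n\in\{1,2,\dots,\infty\}$, and let $x\le_C y$, where $x$ is not identically zero. Implication
$$[C]^m_xp\to[C]^n_yp$$
is valid in all finite games if and only if $m\le n$ or $L\le1$.
\end{theorem}
\begin{proof}
If $m\le n$, then the same strategy works. If $L\le1$, then $[C]^m_xp$ implies $[C]^\infty_xp$, which by Lemma~\ref{memoryless lemma} implies $[C]^1_yp$ and, hence, $[C]^n_yp$.

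Suppose that $m>n$ and $L>1$. Then $n$ is finite. By Lemma~\ref{table lemma} with $j=1$, there is an $N$ for which no $N$-table has width at most $2^kn$. The audit game for these $n$ and $N$ is finite. Its initial state satisfies $[C]^m_xp$ by Lemma~\ref{honest lemma} and does not satisfy $[C]^n_yp$ by Lemma~\ref{audit lemma}.
\end{proof}

In particular, with $k$ payers, the worst-case price of any loss of memory in finite games is exactly a factor of $k$. The doubling from $8/9$ to $16/9$ observed in~\cite{bn21} is therefore the largest possible for two payers.

\section{Conclusion}\label{conclusion section}

We have shown that the load $L=\sum_a x(a)/y(a)$ governs the exchange of money for memory. In $b$-bounded games with large enough $b$, and up to an arbitrarily small slack in the budgets, a coalition needs $\lceil L\rceil-1$ counters whose range is proportional to the horizon. In finite games with arbitrary costs, memory can always be reduced exactly when $L\le1$.

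We have not determined $\mu_{b,\gamma}(x,y)$ without slack when $L$ is an integer or when the budget of some payer is not raised. We have also considered only the maintenance of a propositional variable. It remains open to axiomatize the modalities $[C]^m_x$ in the full language of~\cite{bn21}, where they can be nested.

\end{document}
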